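\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\bm a}\newcommand{\vb}{\bm b}\newcommand{\ve}{\bm e}
\newcommand{\vf}{\bm f}\newcommand{\vp}{\bm p}\newcommand{\vr}{\bm r}
\newcommand{\vu}{\bm u}\newcommand{\vv}{\bm v}\newcommand{\vw}{\bm w}
\newcommand{\vx}{\bm x}\newcommand{\vy}{\bm y}\newcommand{\vz}{\bm z}
\newcommand{\vF}{\bm F}\newcommand{\vG}{\bm G}\newcommand{\vP}{\bm P}
\newcommand{\vW}{\bm W}\newcommand{\vX}{\bm X}\newcommand{\vZ}{\bm Z}
\newcommand{\vphi}{\bm\varphi}\newcommand{\vxi}{\bm\xi}\newcommand{\vpi}{\bm\pi}
\newcommand{\vpsi}{\bm\psi}\newcommand{\vchi}{\bm\chi}\newcommand{\vzeta}{\bm\zeta}
\newcommand{\cD}{\mathcal D}\newcommand{\cI}{\mathcal I}\newcommand{\cM}{\mathcal M}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
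\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Limits of exact flocking with nonlinear navigational feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With linear navigational feedback, a flock reaches a common velocity even when its virtual leader accelerates. We ask how far this extends to the nonlinear model of Dykhovychnyi and Panchenko. Suppose that the position gain is strictly monotone outside a dead zone, and that the agents, at least three in number, cannot fit inside this zone without repelling each other. We prove that if the leader keeps maneuvering in three dimensions, then exact flocking forces the smallest distance between agents to tend to zero. Two dimensions suffice when the leader's speed is bounded and the velocity feedback is linear. The proof classifies the rigid translations of a flock and reveals an exceptional family supported on hyperbolas. For smooth feedback and bounded solutions satisfying a nondegeneracy condition, we bound the velocity disagreement from below by the cube of the tracking error, and show that the exponent is sharp. For linear velocity feedback and small periodic maneuvers, we find the exact order of the disagreement near a stable nondegenerate formation, including its dependence on the velocity gain.
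\end{abstract}

\section{Introduction}

Birds keep nearly the same velocity while their flock turns, climbs, and dives. Reproducing this behavior in a robotic swarm is a basic goal of cooperative control. In the model of Olfati-Saber \cite{OS}, navigational feedback draws each agent towards the position and the velocity of a virtual leader. Because this feedback is linear, the motion relative to the center of mass does not feel the leader's acceleration. The agents' velocities therefore converge to one another, although in general not to that of the leader, unless its acceleration is fed forward \cite{Shi,Su}. The same decoupling is known in physics as the harmonic potential theorem \cite{Dobson}.

Dykhovychnyi and Panchenko \cite{DP} proposed nonlinear feedback as a way to save propulsion energy. In particular, their position feedback may vanish in a \emph{dead zone} around the leader. They call flocking \emph{exact} if the group stays near the leader and the agents' velocities converge to one another. For a leader in uniform motion, they study rigid oscillations of the group, called wobblers, and give three monotonicity conditions to exclude them. For an accelerating leader, \cite[Corollary 2]{DP} asserts exact flocking under an assumption designed to switch the position feedback off after a finite time. This leaves the question of whether exact flocking survives when nonlinear position feedback keeps acting, as it must in a tightly packed group. A positive answer for critically damped gains is stated in \cite[Corollary 1]{DP}, but that statement does not hold (Remark \ref{rem:critical}).

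Related work does not settle the question. Alignment in a confining potential is studied in \cite{ST,Shv}. There the potential does not move, and the agents that are shown to align also collapse to a point. For two ions in a moving trap, an anharmonic term is known to couple the center of mass to the relative motion \cite{Palmero}. Such a coupling does not by itself prevent exact flocking, as our examples show. We know of no earlier classification of the exceptions, and of no lower bound on the velocity disagreement in this model.

We obtain the following results for leaders with bounded acceleration.
\begin{itemize}
\item {\bf Rigid motions:} Let the position gain be strictly monotone outside the dead zone. A formation of three or more distinct agents can translate rigidly relative to the leader only within the dead zone, along a line through the leader, or along a hyperbola (Theorem \ref{thm:rigid}). We construct an example of the last kind.

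\item {\bf Non-existence of exact flocking:} For such gains, a tightly packed group of three or more agents cannot both flock exactly and stay separated if the leader keeps maneuvering in three dimensions. Two dimensions suffice if the leader's speed is bounded and the velocity feedback is linear, or if the gain satisfies the three conditions of \cite{DP} (Theorem \ref{thm:no}). The packing threshold is sharp.

\item {\bf A cubic lower bound:} For $C^2$ position feedback and bounded solutions whose formation has positive \emph{shear} (Definition \ref{def:shear}), the velocity disagreement is at least a constant times the cube of the velocity tracking error (Theorem \ref{thm:cubic}). The exponent cannot be lowered.

\item {\bf The exact order:} Suppose also that the velocity feedback is linear with gain $K\ge K_0>0$, and that the leader's velocity is periodic with bounded period. We prove a lower bound that is uniform in $K$, and match it for small maneuvers near a stable formation (Theorems \ref{thm:lower} and \ref{thm:upper}). For agents of mass $M$ following a circle of radius $\rho$ at angular speed $\Omega$, the order is $M\rho\Omega/(K^2+M^2\Omega^2)$.
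\end{itemize}

Our starting point comes from the study of wobblers in \cite[Section 4]{DP}: during a rigid translation, the differences between the agents' position feedback forces are constant. We solve these relations without using an equation of motion for the translation, which allows the leader to accelerate.

Section \ref{sec:model} recalls the model. Section \ref{sec:rigid} classifies rigid motions, and Section \ref{sec:no} applies the classification to exact flocking. The quantitative bounds are proved in Section \ref{sec:quant}.

\section{Model of collective motion}\label{sec:model}

Consider $N$ agents of mass $M$ in $\R^d$, $d\in\{2,3\}$. The leader has velocity $\vv_l$ and continuous acceleration $\vf^L=\dot\vv_l$, and we always assume $|\vf^L|\le C_l$. Let $\vx_i$ and $\vw_i$ be the position and the velocity of agent $i$ relative to the leader. Write $\vX=(\vx_i)$, $\vW=(\vw_i)$, and use double indices for differences, as in $\vx_{ij}=\vx_i-\vx_j$. The equations of \cite{DP} are
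\begin{equation}\label{eq:model}
\dot\vx_i=\vw_i,\qquad
M\dot\vw_i=\vF_i(\vX)-(L(\vX)\vW)_i-\vphi(\vx_i)+\vu^V(\vw_i)-M\vf^L .
\end{equation}

\subsection{Ambient and self-propulsion forces}

Repulsion and viscosity are given by
\[
\vF_i(\vX)=\sum_{j\ne i}Aw_C(|\vx_{ij}|)\vx_{ij},\qquad
(L(\vX)\vW)_i=\sum_{j\ne i}Bw_D(|\vx_{ij}|)\vw_{ij},
\]
where $A,B>0$ and the weights $w_C,w_D$ are non-increasing $C^1$ functions with values in $[0,1]$. The weight $w_C$ is positive exactly on $[0,r_C)$, where $0<r_C<\infty$. Both forces sum to zero over the group, and $L(\vX)$ is bounded and positive semi-definite.

The feedback terms are $\vphi(\vx)=h(|\vx|)\vx$ and $\vu^V(\vw)=-g(|\vw|)\vw$, with non-negative gains $h,g\in C^1[0,\infty)$. We call the velocity feedback \emph{linear} if $g\equiv K>0$. The Jacobian of $\vphi$ is
\begin{equation}\label{eq:J}
J(\vx)=h(|\vx|)I+\frac{h'(|\vx|)}{|\vx|}\vx\vx^T,\qquad J(\bm0)=h(0)I.
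\end{equation}
The dead zone is the ball $|\vx|\le r_0$, where $r_0\ge0$. As in \cite{DP}, the thrust $sh(s)$ vanishes on $[0,r_0]$ and is strictly increasing on $[r_0,\infty)$. Thus $\vphi$ vanishes exactly on the dead zone and is one-to-one outside it. In Sections \ref{sec:rigid} and \ref{sec:no}, nonlinearity is expressed as follows.

\begin{assumption}\label{as:h}
The gain $h$ is strictly monotone on $[r_0,\infty)$.
\end{assumption}

Under this assumption, a nonzero value of $h(|\vx|)$ determines $|\vx|$. Examples are the cubic law $h=s^2$, the saturated law $h=(1+s^2)^{-1/2}$, and the dead-zone law $h=(s-r_0)_+^2/(1+s^2)$.

\subsection{Flocking and maneuvers}

\begin{definition}
The \textbf{velocity disagreement} is $D(t)=\max_{i,j}|\vw_{ij}(t)|$. A solution exhibits \textbf{exact flocking} if $\vX$ and $\vW$ are bounded and $D(t)\to0$. The packing is \textbf{tight} if the open ball $|\vx|<r_0$ does not contain $N$ points at mutual distances at least $r_C$.
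\end{definition}

In particular, the packing is tight whenever $r_0=0$.

\begin{definition}\label{def:man}
The leader \textbf{maneuvers in $m$ dimensions} if there are $\ell,\gamma>0$ such that $\max_{[t,t+\ell]}\dist(\vv_l,E)\ge\gamma$ for every $t\ge0$ and every affine subspace $E$ of dimension $m-1$.
\end{definition}

This holds if $\vf^L$ is periodic and its values span a space of dimension $m$. For instance, a leader in uniform circular motion maneuvers in two dimensions.

\section{Rigid motions}\label{sec:rigid}

In this section, we describe the solutions with $D\equiv0$. For these, the viscous force vanishes, the repulsive forces are constant, and the last two terms of \eqref{eq:model} do not depend on $i$.

\begin{definition}
A \textbf{rigid motion} is a family $\vx_i(t)=\va_i+\vy(t)$, with distinct points $\va_i$ and a continuous curve $\vy$ defined on an interval, such that
\begin{equation}\label{eq:rigid}
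\vphi(\vx_i(t))=\vF_i+\vp(t),\qquad i=1,\dots,N,
\end{equation}
for some $\vp(t)$. Here $\vF_i=\sum_{j\ne i}\omega_{ij}\va_{ij}$ and $\omega_{ij}=Aw_C(|\va_{ij}|)$.
\end{definition}

Summing over $i$ gives $\vp=N^{-1}\sum_i\vphi(\va_i+\vy)$. Conversely, a rigid motion with smooth $\vy$ solves \eqref{eq:model} for the leader defined by
\begin{equation}\label{eq:leader}
M\vf^L=\vu^V(\dot\vy)-\vp-M\ddot\vy .
\end{equation}

\subsection{Classification}

We will apply the next lemma both to two agents at one time and to one agent at two times.

\begin{lemma}\label{lem:two}
Let $\vpi=\vphi(\vx+\vxi)-\vphi(\vx)$. If $\vx\notin\spn(\vxi,\vpi)$, then $h(|\vx+\vxi|)=h(|\vx|)$ and $\vpi=h(|\vx|)\vxi$.
\end{lemma}
\begin{proof}
We have $[h(|\vx+\vxi|)-h(|\vx|)]\vx=\vpi-h(|\vx+\vxi|)\vxi$, so both sides vanish.
\end{proof}

\begin{theorem}\label{thm:rigid}
Suppose that Assumption \ref{as:h} holds and $N\ge3$. Then every rigid motion is of one of the following types:
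\begin{enumerate}[(i)]
\item $\vy$ is constant;
\item all agents stay in the dead zone;
\item all agents stay on one fixed line through the origin;
\item there are linearly independent vectors $\ve_1,\ve_2$, real numbers $\lambda_1\ne\lambda_2$, nonzero numbers $\theta_i$ with $(\sum_i\theta_i)(\sum_i\theta_i^{-1})=N^2$, and a continuous non-constant function $\theta(t)\ne0$ such that
\begin{equation}\label{eq:hyp}
\begin{aligned}
\vx_i&=(\theta-\theta_i)\ve_1+(\theta^{-1}-\theta_i^{-1})\ve_2,\\
\vphi(\vx_i)&=(\lambda_2\theta-\lambda_1\theta_i)\ve_1+(\lambda_1\theta^{-1}-\lambda_2\theta_i^{-1})\ve_2 .
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) and (ii) fail, and let $\Gamma$ be the range of $\vy$. An \emph{increment} is a pair $(\vxi,\vpi)=(\vy(t)-\vy(s),\vp(t)-\vp(s))$.

\emph{Step 1: at every time, some agent is outside the dead zone.} Otherwise \eqref{eq:rigid} shows that all $\vF_i$ are equal. The distinct points $\vx_i(t)$ then have the same image under $\vphi$ for every $t$, which gives (ii). Since $\vphi$ is one-to-one outside its zero set, it also follows that every increment with $\vxi\ne\bm0$ has $\vpi\ne\bm0$.

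\emph{Step 2: collinear formations.} If the $\va_i$ are collinear, then each $\vF_{ij}$ is a multiple of $\va_{ij}$. Suppose that the line through the agents misses the origin at some time. By Lemma \ref{lem:two}, all agents then have the same gain, which is nonzero by Step 1. This puts three collinear points on a sphere, which is impossible. Hence (iii) holds. From now on, the $\va_i$ are not collinear.

\emph{Step 3: $\Gamma$ contains no segment on which $\vp=\nu\vy+\const$ with $\nu\in\R$.} Suppose it does. Then $\nu\ne0$ by Step 1. As $\vy$ runs over the segment, some agent stays off the parallel line through the origin. By Lemma \ref{lem:two}, its gain equals $\nu$ throughout. Thus a sphere contains a segment, a contradiction.

\emph{Step 4: some pair $\va_{ij},\vF_{ij}$ is linearly independent.} Otherwise $\vF_{ij}=\nu_{ij}\va_{ij}$ with constants $\nu_{ij}$, and $h(|\vx_i|)=h(|\vx_j|)=\nu_{ij}$ whenever $\vx_i,\vx_j$ are independent. Two nonzero positions are either independent or both independent of a third. So, at each time, all agents away from the origin share one gain, which is nonzero and is one of the $\nu_{ij}$. Each $|\vx_i(t)|$ therefore takes finitely many values and is constant. These constants are nonzero because $\vy$ moves, and hence they are all equal. It follows that $\va_{ij}\cdot\vy$ is constant for all $i,j$. As $d\le3$, the connected set $\Gamma$ lies both in a line and in a sphere, so it is a point. This is a contradiction.

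\emph{Step 5: the motion is planar.} Relabel the agents so that $\Pi=\spn(\va_{12},\vF_{12})$ is a plane. Lemma \ref{lem:two} gives $\vx_1(t)\in\Pi$ for all $t$, so all increments lie in $\Pi\times\Pi$. Since $\vphi$ is radial,
\begin{equation}\label{eq:cross}
(\va_i+\vy)\times(\vF_i+\vp)=\bm0,
\end{equation}
where we regard $\R^2$ as a subspace of $\R^3$. Taking differences in $i$ and in time gives
\begin{equation}\label{eq:orth}
\va_{ij}\times\vpi+\vxi\times\vF_{ij}=\bm0 .
\end{equation}
An agent outside $\Pi$ would stay outside. By Lemma \ref{lem:two}, it would have a constant gain $\nu$, with $\vpi=\nu\vxi$ for all increments. By \eqref{eq:orth}, every $\vxi$ would then be parallel to $\vF_{12}-\nu\va_{12}\ne\bm0$, contradicting Step 3. So all agents lie in $\Pi$.

\emph{Step 6: the forces are affine.} On $\Pi$, we identify the cross product with a determinant. By \eqref{eq:orth}, the span of the pairs $(\va_{ij},\vF_{ij})$ and the span of the increments are orthogonal for a nondegenerate bilinear form on the four-dimensional space $\Pi\times\Pi$. The first span projects onto $\Pi$, so its dimension is at least two. If the second were a line $\R(\vxi,\vpi)$, we would have $(\vy,\vp)=\const+\tau(\vxi,\vpi)$ with $\tau$ filling an interval. The coefficient of $\tau^2$ in \eqref{eq:cross} would give $\vxi\times\vpi=\bm0$, contradicting Step 3.

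Thus both spans have dimension two, and $\vF_{ij}=S\va_{ij}$ for a linear map $S$ of $\Pi$. By Step 4, $S$ is not scalar. The identity $S\va\times\vxi+\va\times S\vxi=(\tr S)\,\va\times\vxi$ turns \eqref{eq:orth} into $\vpi=S'\vxi$, where $S'=(\tr S)I-S$.

\emph{Step 7: the hyperbola.} Let $\bar\va$ be the mean of the $\va_i$. The matrix $Q=\sum_i(\va_i-\bar\va)(\va_i-\bar\va)^T$ is positive definite on $\Pi$. Since $\sum_i\vF_i=\bm0$, we have $\vF_i=S(\va_i-\bar\va)$. Hence, in any linear coordinates,
\[
SQ=\sum_i\vF_i(\va_i-\bar\va)^T=\sum_{i<j}\omega_{ij}\va_{ij}\va_{ij}^T
\]
is symmetric. So $S$ is similar to the symmetric matrix $Q^{-1/2}(SQ)Q^{-1/2}$ and has real eigenvalues $\lambda_1\ne\lambda_2$. Use coordinates in an eigenbasis $\ve_1,\ve_2$. The symmetry of $SQ$ then gives $Q_{12}=0$.

We have $\vphi(\vx_i)=S\va_i+S'\vy+\const$. As $S-S'$ is invertible, we can remove the constant by replacing $(\va_i,\vy)$ with $(\va_i+\vz,\vy-\vz)$ for a suitable $\vz$. Now \eqref{eq:cross} reads
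\[
(\lambda_2-\lambda_1)\big(a_i^{(1)}a_i^{(2)}-y^{(1)}y^{(2)}\big)=0 .
\]
Both products therefore equal one constant. If it were zero, $\Gamma$ would contain a segment of a coordinate axis, contradicting Step 3. After rescaling $\ve_2$, the constant is $1$. Writing $\va_i=-(\theta_i,\theta_i^{-1})$ and $\vy=(\theta,\theta^{-1})$ yields \eqref{eq:hyp}, and $Q_{12}=0$ is the stated relation between the $\theta_i$.
\end{proof}

\subsection{Hyperbolic case: existence}

Type (iv) occurs, with all the monotonicity requirements on the forces satisfied.

\begin{example}\label{ex:hyp}
Let $N=3$. For small $\epsilon>0$, put $\kappa=4\epsilon/(3+\epsilon^2)$ and
\[
(\theta_1,\theta_2,\theta_3)=(\epsilon-\kappa,\,-1-\kappa,\,1-\kappa),\qquad
\ve_1=(16,0),\qquad \ve_2=\theta_1(3,-21).
\]
Then $\theta_1,\theta_2<0<\theta_3$, and
\[
\theta_1\theta_2\theta_3\Big[\sum_i\theta_i\sum_i\theta_i^{-1}-9\Big]
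=\sum_{\rm cyclic}\theta_1(\theta_2-\theta_3)^2=8\epsilon-\kappa(6+2\epsilon^2)=0 .
\]
Let $(n_i)$ be the unit vector in the direction of $(\theta_i-\bar\theta)=(2\epsilon/3,-1-\epsilon/3,1-\epsilon/3)$, where $\bar\theta$ is the mean of the $\theta_i$. The last identity says that $\sum_in_i\theta_i^{-1}=0$. For the weights $\omega_{ij}=1+n_in_j$ and the points $\va_i=-\theta_i\ve_1-\theta_i^{-1}\ve_2$, it follows that
\[
\sum_{j\ne i}\omega_{ij}\va_{ij}=-2\theta_i\ve_1-3\theta_i^{-1}\ve_2+\const .
\]
Define $\vx_i(\theta)$ by the first line of \eqref{eq:hyp}, and let $h_i(\theta)=3+\theta_i/(\theta-\theta_i)$. Then
\[
h_i\vx_i=(3\theta-2\theta_i)\ve_1+(2\theta^{-1}-3\theta_i^{-1})\ve_2 .
\]
So \eqref{eq:rigid} holds provided that $h(|\vx_i(\theta)|)=h_i(\theta)$ and $Aw_C(|\va_{ij}|)=\omega_{ij}$.

To see that admissible $h$ and $w_C$ exist, take $\theta=1/4$ and let $\epsilon\to0$. Then $d\vx_i/d\theta\to(16,0)$ and
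\[
\vx_1\to(1,21),\quad \vx_2\to(20,0),\quad \vx_3\to(-12,0),\qquad
(h_1,h_2,h_3)\to(3,\tfrac{11}5,\tfrac53).
\]
For small $\epsilon$, the gains are thus ordered in the same way as the radii. Moreover, both $d|\vx_i|/d\theta$ and $dh_i/d\theta=-\theta_i/(\theta-\theta_i)^2$ have the signs $+,+,-$. For $\theta$ near $1/4$, we have therefore prescribed $h$ on three disjoint intervals, increasingly and with positive derivative. It extends to a smooth gain satisfying Assumption \ref{as:h}, with $r_0=1$, say. Next,
\[
|\va_{13}|^2\to610,\quad |\va_{12}|^2\to802,\quad |\va_{23}|^2\to1024,
\qquad \omega_{13}>1>\omega_{12}>\omega_{23}>0 .
\]
So a non-increasing $w_C$ exists with $A=2$ and $r_C=33$. The packing is tight.

Finally, let $\theta(t)$ be a smooth periodic function close to $1/4$ that comes to rest at $1/4$ with two different values of $\ddot\theta$. At these two instants, \eqref{eq:leader} gives $M\vf^L=-\vp-M\ddot\theta\,d\vy/d\theta$. Here $\vp$ is close to $(9,21)$ and $d\vy/d\theta$ is close to $(16,0)$. Hence the leader maneuvers in two dimensions, while the three agents keep $D\equiv0$. This works for any velocity feedback.
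\end{example}

\section{Non-existence of exact flocking}\label{sec:no}

We now show that none of the motions in Theorem \ref{thm:rigid} can follow a sufficiently rich maneuver when the packing is tight. We then examine the hypotheses through examples.

\subsection{Tight packing}

\begin{theorem}\label{thm:no}
Suppose that Assumption \ref{as:h} holds, $N\ge3$, the packing is tight, and one of the following is true:
\begin{enumerate}[(a)]
\item the leader maneuvers in three dimensions;
\item the leader maneuvers in two dimensions, $\vv_l$ is bounded, and $\vu^V$ is linear;
\item the leader maneuvers in two dimensions, and on $(r_0,\infty)$ the gain $h$ is twice differentiable with $h$, $sh'$, and $s(h')^2/(2h'+(sh')')$ strictly increasing.
\end{enumerate}
Then for all $R,\delta>0$ there are $\varepsilon,T>0$ with the following property. If a solution satisfies $|\vx_i|,|\vw_i|\le R$ on $[t_0,t_0+T]$ and $\min_{i\ne j}|\vx_{ij}(t_0)|\ge\delta$, then
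\[
\max_{[t_0,t_0+T]}D\ge\varepsilon .
\]
In particular, exact flocking implies $\min_{i\ne j}|\vx_{ij}(t)|\to0$.
\end{theorem}

\begin{proof}
Otherwise there are solutions satisfying the bounds on intervals $[t_n,t_n+n]$ with $D\le1/n$. Their accelerations are uniformly bounded. After shifting time and passing to a subsequence, the positions converge in $C^1_{\rm loc}[0,\infty)$ to bounded functions $\vx_i=\va_i+\vy$. The $\va_i$ are distinct, and $\dot\vy$ is bounded and Lipschitz. We may also assume that $\vv_l(t_n+\cdot)-\vv_l(t_n)\to\vv$ locally uniformly. The limit $\vv$ inherits the property in Definition \ref{def:man}.

Passing to the limit in the integrated form of \eqref{eq:model} shows that we have a rigid motion, and that
\begin{equation}\label{eq:limit}
M\frac{d}{dt}(\vv+\dot\vy)=\vu^V(\dot\vy)-\vp .
\end{equation}

In type (i), $\vv$ is affine in $t$, so it stays on a line, which is excluded. In type (ii), all $\vF_i$ vanish. Then $\sum_{i<j}\omega_{ij}|\va_{ij}|^2=\sum_i\vF_i\cdot\va_i=0$, so $|\va_{ij}|\ge r_C$. If $\vy(s)\ne\vy(t)$, the midpoints $(\vx_i(s)+\vx_i(t))/2$ lie in the open ball of radius $r_0$, contradicting tightness.

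In types (iii) and (iv), the vectors $\dot\vy$, $\vu^V(\dot\vy)$, and $\vp$ lie in the line or the plane of the motion. By \eqref{eq:limit}, so does $\vv$. This excludes type (iii), and in case (a) it excludes type (iv) as well. It remains to treat type (iv) in cases (b) and (c).

\emph{Case (b).} By \eqref{eq:limit}, $\int_0^t\vp$ is bounded. Let $\bar\theta$ be the mean of the $\theta_i$. The mean of the $\theta_i^{-1}$ is $\bar\theta^{-1}$, so
\[
\vp=(\lambda_2\theta-\lambda_1\bar\theta)\ve_1+(\lambda_1\theta^{-1}-\lambda_2\bar\theta^{-1})\ve_2 .
\]
The functions $\theta$ and $\theta^{-1}$ are bounded and have constant sign. If $\lambda_1$ or $\lambda_2$ were zero, one coordinate of $\vp$ would have an unbounded integral. Thus we may put $\theta_*=\lambda_1\bar\theta/\lambda_2\ne0$, and both $\theta/\theta_*-1$ and $\theta_*/\theta-1$ have bounded integrals. Their sum
\[
\frac{(\theta-\theta_*)^2}{\theta\theta_*}
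\]
has constant sign, so it is integrable. Since $\theta$ is Lipschitz, $\theta\to\theta_*$ and $\vp\to\bm0$. Since $\vy$ converges and $\dot\vy$ is Lipschitz, $\dot\vy\to\bm0$. By \eqref{eq:limit}, the oscillation of $\vv$ on $[t,t+\ell]$ tends to zero, a contradiction.

\emph{Case (c).} Fix $\theta$ in the interior of its range and differentiate \eqref{eq:hyp}:
\[
J(\vx_i)(\ve_1-\theta^{-2}\ve_2)=\lambda_2\ve_1-\lambda_1\theta^{-2}\ve_2 .
\]
As $\lambda_1\ne\lambda_2$, the plane has an orthonormal basis $\ve,\ve^\perp$ in which $J(\vx_i)\ve=a\ve+b\ve^\perp$ for all $i$, with $b\ne0$. In particular, no agent is in the dead zone. If $(s,\beta)$ are the polar coordinates of an agent in this basis, \eqref{eq:J} gives $h+sh'\cos^2\beta=a$ and $sh'\cos\beta\sin\beta=b$. Hence
\[
(h-a)(h-a+sh')=-b^2,\qquad \cot\beta=(a-h)/b .
\]
The first equation has at most two roots $s>r_0$, as observed in \cite[Lemma 2]{DP}. Indeed, the derivative of its left-hand side is the positive function $2h'+(sh')'$ times the strictly increasing function $h-a+s(h')^2/(2h'+(sh')')$. Each root determines a position up to sign. Since $N\ge3$, some pair satisfies $\vx_i+\vx_j=\bm0$. But each pair does so for at most one value of $\theta$, while $\theta$ fills an interval.
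\end{proof}

\subsection{Role of the hypotheses}

Some separation is needed, since agents that start in the same state move together forever. Example \ref{ex:hyp} shows that a two-dimensional maneuver alone is not enough, and that the bound on $\vv_l$ in (b) cannot be dropped. The next examples use linear velocity feedback and leaders of bounded speed, defined by \eqref{eq:leader}.

\begin{example}[Loose packing]
If the packing is not tight, choose $\va_i$ in the open dead zone with $|\va_{ij}|\ge r_C$. Every small smooth periodic curve $\vy$ gives a rigid motion with $\vp=\bm0$. If $\vy$ lies in no hyperplane, the values of $M\vf^L=-M\ddot\vy-K\dot\vy$ span $\R^d$. Thus the packing threshold in Theorem \ref{thm:no} is exact.
\end{example}

\begin{example}[One-dimensional maneuvers]
Let $h$ satisfy Assumption \ref{as:h} with $r_0=1/2$ and $h(s)=1-1/s$ for $s\ge3/2$. Place four agents at $\pm2,\pm7$ on an axis, and take $r_C=6$, $Aw_C(4)=7/4$, and $Aw_C(5)=6/5$. Then $\vF_i=\vphi(\va_i)$. The displacement $\frac14\sin t$ along the axis gives a rigid motion with $\vp=\vy$. So two dimensions cannot be replaced by one in (b).
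\end{example}

\begin{example}[Two agents]
In $\R^3$, let $\vy$ rotate uniformly on a horizontal circle of radius $\rho$ about the origin, where $0<h(\rho)<2Aw_C(0)$. There is $b\in(0,r_C/2)$ with $h(\sqrt{\rho^2+b^2})=2Aw_C(2b)$. The two points $\vy\pm(0,0,b)$ form a rigid motion whose leader moves on a circle. So $N\ge3$ is needed in (b).
\end{example}

\section{Velocity disagreement}\label{sec:quant}

In this section, we determine the size of the disagreement. We drop Assumption \ref{as:h} and assume instead that $\vphi\in C^2$. The nonlinearity is now measured on the formation itself.

\begin{definition}\label{def:shear}
The \textbf{shear} of a formation is
\[
\sigma(\vX)=\min_{|\ve|=1}\max_{i,j}\big|\big(J(\vx_i)-J(\vx_j)\big)\ve\big| .
\]
\end{definition}

The shear is continuous, is invariant under rotations, and vanishes for linear feedback. For nonlinear feedback, it is positive under simple geometric conditions.

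\begin{lemma}\label{lem:shear}
We have $\sigma(\vX)>0$ in each of the following cases:
\begin{enumerate}[(i)]
\item $r_0>0$, $(sh)'>0$ on $(r_0,\infty)$, one agent is in the dead zone, and another is outside;
\item $d=3$, $h'\ne0$ on $(r_0,\infty)$, all agents are outside the dead zone, and the formation is not contained in $\ve^\perp\cup\R\ve$ for any $\ve\ne\bm0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), one Jacobian is zero and another is positive definite. In (ii), suppose that $J(\vx_i)\ve=\vpi$ for all $i$. By \eqref{eq:J}, $(\vx_i\cdot\ve)\vx_i$ is a nonzero scalar times $\vpi-h(|\vx_i|)\ve$. If $\vpi\notin\R\ve$, all agents lie in the plane $\spn(\vpi,\ve)$. If $\vpi\in\R\ve$, they all lie in $\ve^\perp\cup\R\ve$. Both possibilities are excluded.
\end{proof}

Fix $R,\sigma_0,\ell,K_0>0$. Below, positive constants $c,C$ and the constants in $O(\cdot)$ may depend on these numbers and on $N,d,M,C_l,h$ and the ambient forces. They do not otherwise depend on the leader or on the velocity feedback.

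\subsection{Lower bound for arbitrary maneuvers}

We use the Landau--Kolmogorov inequality \cite[Chapter 2]{DL}. For a $C^3$ function $Y$ on an interval of length $\ell$, it states that, in the supremum norm,
\begin{equation}\label{eq:LK}
\|Y^{(k)}\|\le C\big(\tau^{-k}\|Y\|+\tau^{3-k}\|Y'''\|\big),\qquad k=1,2,\quad 0<\tau\le\ell .
\end{equation}

\begin{lemma}\label{lem:local}
Let $\vu^V$ have Lipschitz constant $\Lambda\ge1$ on $|\vw|\le R$. Suppose that a solution satisfies $|\vx_i|,|\vw_i|,|\dot\vw_i|\le R$ on $I=[t_0,t_0+\ell]$, and that $\sigma(\vX(t_0))\ge\sigma_0$. Put
\[
\varepsilon=\max_ID,\qquad \vxi(t)=\frac1N\sum_i\big(\vx_i(t)-\vx_i(t_0)\big).
\]
If $\Lambda\varepsilon\le c$, then $|\vxi|\le C(\Lambda\varepsilon)^{2/3}$ and $|\dot\vxi|\le C(\Lambda\varepsilon)^{1/3}$ on $I$.
\end{lemma}

\begin{proof}
Let $\va_i=\vx_i(t_0)$, so that $\vx_i=\va_i+\vxi+O(\varepsilon)$. Define $\Theta=(\Theta_{ij})$ by $\Theta_{ij}(\vz)=\vphi(\va_i+\vz)-\vphi(\va_j+\vz)$. On $I$, the repulsive forces vary by $O(\varepsilon)$ and the viscous forces are $O(\varepsilon)$. Subtracting two equations in \eqref{eq:model} gives
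\begin{equation}\label{eq:rel}
M\dot\vw_{ij}-\big(\vu^V(\vw_i)-\vu^V(\vw_j)\big)=\vF_{ij}(\vX(t_0))-\Theta_{ij}(\vxi)+O(\varepsilon).
\end{equation}
Let $Y_{ij}(t)=\int_{t_0}^t[\Theta_{ij}(\vxi)-\vF_{ij}(\vX(t_0))]$ and $\eta=\Lambda\varepsilon$. Then $Y=O(\eta)$ by \eqref{eq:rel}. Also $Y'''=O(1)$, because $\Theta\in C^2$ and $\vxi,\dot\vxi,\ddot\vxi$ are bounded. Apply \eqref{eq:LK} with $\tau=\eta^{1/3}$, or with $\tau\to0$ if $\eta=0$. This yields
\[
|\Theta(\vxi)-\Theta(\bm0)|=|Y'(t)-Y'(t_0)|\le C\eta^{2/3},\qquad
|\Theta'(\vxi)\dot\vxi|=|Y''|\le C\eta^{1/3}.
\]
By the definition of shear, $|\Theta'(\bm0)\ve|\ge\sigma_0|\ve|$ for all $\ve$. On a ball of fixed radius about the origin, $\|\Theta'-\Theta'(\bm0)\|\le\sigma_0/2$. While $\vxi$ stays in this ball, the two left-hand sides above are at least $\sigma_0|\vxi|/2$ and $\sigma_0|\dot\vxi|/2$. Since $\vxi(t_0)=\bm0$, for small $\eta$ it never reaches the boundary.
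\end{proof}

\begin{theorem}\label{thm:cubic}
In the setting of Lemma \ref{lem:local}, with no restriction on $\varepsilon$, let $\Delta$ be the distance from $\vv_l$ to the affine functions of time in the supremum norm on $I$. Then
\[
\max_ID\ge\frac c\Lambda\,\max_{I}\max_i|\vw_i|^3
\qquad\text{and}\qquad
\max_ID\ge\frac c{\Lambda^4}\,\Delta^3 .
\]
\end{theorem}

\begin{proof}
If $\eta=\Lambda\varepsilon$ exceeds the threshold in Lemma \ref{lem:local}, both claims follow from $|\vw_i|\le R$ and $\Delta\le C_l\ell$. Otherwise $|\vw_i|\le|\dot\vxi|+\varepsilon\le C\eta^{1/3}$, which is the first claim. Averaging \eqref{eq:model} over $i$ gives $M(\ddot\vxi+\dot\vv_l)=\const+O(\Lambda\eta^{1/3})$. One integration gives $\Delta\le C\Lambda\eta^{1/3}$.
\end{proof}

\subsection{Lower bound for periodic maneuvers}

To find the sharp dependence on the velocity gain, we specialize as follows.

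\begin{assumption}\label{as:per}
The velocity feedback is linear with $K\ge K_0$, and $\vv_l$ is periodic with period at most $\ell$.
\end{assumption}

Put $\cD=M\frac d{dt}+K$, and let $\langle\vv_l\rangle$ be the time average of $\vv_l$. Let $\vpsi$ be the periodic solution of
\begin{equation}\label{eq:psi}
\cD^2\vpsi=M(\vv_l-\langle\vv_l\rangle),\qquad\text{and put}\quad \mu=\max|\vpsi| .
\end{equation}
Thus $\mu$ is the amplitude of the leader's velocity after two passes through a low-pass filter. The function $\vpsi$ has mean zero, and $\cD^2\dot\vpsi=M\vf^L$. On periodic functions, $\cD^{-1}$ has supremum norm $1/K$, and $M\frac d{dt}\cD^{-1}=1-K\cD^{-1}$. Therefore
\begin{equation}\label{eq:psibounds}
\mu\le MC_l\ell/K^2,\qquad |\ddot\vpsi|\le2C_l/K .
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{as:per} holds. Every solution with $|\vx_i|\le R$ for all large $t$ and $\limsup_{t\to\infty}\sigma(\vX(t))>\sigma_0$ satisfies
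\[
\limsup_{t\to\infty}D(t)\ge c\mu .
\]
\end{theorem}

\begin{proof}
For large $t$, we have $M\frac d{dt}|\vW|\le-K|\vW|+C$ almost everywhere. Hence $K|\vW|$ and $|\dot\vW|$ are eventually bounded by a constant independent of $K$. After enlarging $R$, Lemma \ref{lem:local} applies with $\Lambda=\max(1,K)$ on intervals $I=[t_0,t_0+3\ell]$ with arbitrarily large $t_0$. It suffices to show that $\mu\le C\varepsilon$ on each of them, where $\varepsilon=\max_ID$. Since $K\mu\le C$ by \eqref{eq:psibounds}, we may assume that $K\varepsilon$ is small. The lemma then gives $|\vxi|^2\le CK\varepsilon$.

Write $J_i=J(\vx_i(t_0))$. Linearizing \eqref{eq:rel} gives
\[
\cD\vw_{ij}=\const-(J_i-J_j)\vxi+O(K\varepsilon).
\]
The map $\ve\mapsto((J_i-J_j)\ve)_{i,j}$ has a left inverse of norm at most $1/\sigma_0$. Applying it, we find $\vxi=\const+\cD\vchi_0+\vr_1$ with $\vchi_0=O(\varepsilon)$ and $\vr_1=O(K\varepsilon)$. Let $\cI$ be the right inverse of $\cD$ on $I$ with zero value at $t_0$. Its norm is at most $1/K$. With $\vchi=\vchi_0+\cI\vr_1$, we get
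\[
\vxi=\const+\cD\vchi,\qquad \vchi=O(\varepsilon).
\]
Here $\vchi\in C^3$, because $\vxi\in C^2$.

Let $\bar J$ be the mean of the $J_i$. Averaging \eqref{eq:model} gives $\cD\dot\vxi+M\vf^L=\const-\bar J\vxi+\vr_2$ with $\vr_2=O(K\varepsilon)$. Equivalently,
\[
\cD^2(\dot\vchi+\dot\vpsi)=\const-\bar J\cD\vchi+\vr_2 .
\]
The last two terms are the image under $\cD^2$ of $-\bar J\cI\vchi+\cI^2\vr_2=O(\varepsilon)$. Solving the equation and integrating once, we obtain vectors $\vb_0,\dots,\vb_3$ such that
\begin{equation}\label{eq:form}
\vpsi(t)=\vb_0+\vb_1t+(\vb_2+\vb_3t)e^{-Kt/M}+O(\varepsilon)\qquad\text{on }I .
\end{equation}

Choose a period $T\in[\ell/2,\ell]$ of $\vv_l$, and let $q=e^{-KT/M}\le1-c$. The operator
\[
\vz(t)\mapsto\vz(t+2T)-2q\vz(t+T)+q^2\vz(t)
\]
annihilates the exponential terms in \eqref{eq:form}, preserves the class of affine functions, and multiplies $\vpsi$ by $(1-q)^2$. Hence $\vpsi$ is within $O(\varepsilon)$ of an affine function on $[t_0,t_0+T]$. By periodicity, the slope of this function is $O(\varepsilon)$. As $\vpsi$ has mean zero, $\mu\le C\varepsilon$.
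\end{proof}

\subsection{Matching upper bound}

Let $V$ be the potential energy, so that $\nabla_{\vx_i}V=\vphi(\vx_i)-\vF_i(\vX)$. We call a critical point $\vX^\star$ of $V$ a \emph{stable formation} if its Hessian is positive semi-definite and vanishes only on infinitesimal rotations about the origin. Let $\cM$ be the orbit of $\vX^\star$ under rotations. From here on, constants may also depend on $\vX^\star$.

\begin{lemma}\label{lem:iss}
For a stable formation, there is a neighborhood of $\cM\times\{\bm0\}$ with the following property for all $K\ge K_0$ and $0\le\delta\le c$. Suppose that $(\vZ,\vP)$ starts in this neighborhood and solves
\begin{equation}\label{eq:iss}
\dot\vZ=\vP+\vr_1,\qquad M\dot\vP=-\nabla V(\vZ)-(K+L(\vZ))\vP+\vr_2,
\end{equation}
where $K|\vr_1|+|\vr_2|\le\delta$ whenever $\dist(\vZ,\cM)\le1$ and $|\vP|\le1$. Then the solution stays in the latter region, and $\limsup_{t\to\infty}\big(\dist(\vZ,\cM)+K|\vP|\big)\le C\delta$.
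\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\vX^\star$ be a stable formation with $\sigma(\vX^\star)>0$. There is $\delta_0>0$ such that, whenever Assumption \ref{as:per} holds and $K\mu\le\delta_0$, all solutions starting in a non-empty open set satisfy
\[
c\mu\le\limsup_{t\to\infty}D(t)\le C\mu .
\]
\end{theorem}

\begin{proof}
Put $\vzeta=-\cD\vpsi$, so that $\cD\dot\vzeta=-M\vf^L$. Landau's inequality $\|\dot\vpsi\|^2\le2\|\vpsi\|\|\ddot\vpsi\|$ on $\R$ and \eqref{eq:psibounds} give
\[
|\vzeta|^2\le C(\mu+K^2\mu^2)\le CK\mu .
\]
Write $\vx_i=\vz_i+\vzeta$. The ambient forces depend only on differences, so
\[
\cD\dot\vz_i+(L(\vZ)\dot\vZ)_i=\vF_i(\vZ)-\vphi(\vz_i+\vzeta)
=-\nabla_{\vz_i}V(\vZ)+J(\vz_i)\cD\vpsi+O(|\vzeta|^2).
\]
The substitution $\vP_i=\dot\vz_i-J(\vz_i)\vpsi$ removes the term $J(\vz_i)\cD\vpsi$. It leads to \eqref{eq:iss} with $\vr_1=O(\mu)$ and $\vr_2=O(\mu+|\vzeta|^2)$ in the region of Lemma \ref{lem:iss}. We apply that lemma with $\delta=CK\mu$. For a non-empty open set of initial data, it gives
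\begin{equation}\label{eq:close}
\limsup_{t\to\infty}|\vw_i-\dot\vzeta|\le C\mu,\qquad
\limsup_{t\to\infty}\dist(\vX,\cM)\le C\sqrt{K\mu}.
\end{equation}
The first estimate proves the upper bound. For small $\delta_0$, the second shows that eventually the positions are uniformly bounded and $\sigma(\vX)\ge\sigma(\vX^\star)/2$. Theorem \ref{thm:lower} then gives the lower bound.
\end{proof}

The next example provides formations to which the theorem applies.

\begin{example}\label{ex:simplex}
Let $N=d+1$ and $\kappa=\sqrt{2N/(N-1)}$. Suppose that $h'>0$ on $(r_0,\infty)$, $w_C'<0$ on $(0,r_C)$, and $h(r_0)<NAw_C(\kappa r_0)$. Then $h(s)=NAw_C(\kappa s)$ for some $s\in(r_0,r_C/\kappa)$. The regular simplex of circumradius $s$ centered at the origin has edge length $\kappa s$ and is a critical point of $V$. Using $\sum_{i<j}|\vz_{ij}|^2=N\sum_i|\vz_i|^2-|\sum_i\vz_i|^2$, we find that its Hessian form is
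\[
\frac{h(s)}N\Big|\sum_i\vz_i\Big|^2+\frac{h'(s)}s\sum_i(\vx_i\cdot\vz_i)^2
+\frac{A|w_C'(\kappa s)|}{\kappa s}\sum_{i<j}(\vx_{ij}\cdot\vz_{ij})^2 .
\]
It vanishes only if the centroid and all edge lengths are preserved to first order, that is, on infinitesimal rotations. So the simplex is stable. If $J(\vx_i)\ve$ does not depend on $i$, then neither does $(\vx_i\cdot\ve)\vx_i$. The vertices are pairwise linearly independent and span $\R^d$, so $\ve=\bm0$. Hence the shear is positive.
\end{example}

\begin{corollary}\label{cor:circle}
In the setting of Theorem \ref{thm:upper}, let the leader move on a circle of radius $\rho$ with angular speed $\Omega\ge2\pi/\ell$, where $\rho\Omega^2\le C_l$. If $\rho$ is small enough or $K$ is large enough, then, on a non-empty open set of initial data,
\[
c\,\frac{M\rho\Omega}{K^2+M^2\Omega^2}\le\limsup_{t\to\infty}D(t)\le C\,\frac{M\rho\Omega}{K^2+M^2\Omega^2}.
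\]
In particular, the exponent $3$ cannot be lowered in either inequality of Theorem \ref{thm:cubic}.
\end{corollary}

\begin{proof}
By \eqref{eq:psi}, $\mu=M\rho\Omega/(K^2+M^2\Omega^2)$, so $K\mu\le\min(\rho/2,C/K)$ and Theorem \ref{thm:upper} applies. For the last claim, use Example \ref{ex:simplex}, fix $K$, put $\rho=C_l/\Omega^2$, and let $\Omega\to\infty$. Then $\mu$ is of order $\Omega^{-3}$. On the other hand, $\Delta$ and $|\dot\vzeta|=MC_l(K^2+M^2\Omega^2)^{-1/2}$ are of order $\Omega^{-1}$. By \eqref{eq:close}, so is $|\vw_i|$ for large $t$. The hypotheses of Theorem \ref{thm:cubic} eventually hold with $R$ and $\sigma_0$ independent of $\Omega$.
\end{proof}

\begin{remark}\label{rem:critical}
Theorem 4(ii) and Corollary 1 of \cite{DP} assert that $\vw_i\to\bm0$ for bounded perturbations of critically damped linear feedback. Take $h(s)=s^2/(1+s^2)$, $K=2\sqrt M$, and $w_C(r)=(1-r/r_C)_+^2$. These forces satisfy the hypotheses of that statement, yet Example \ref{ex:simplex} and Corollary \ref{cor:circle} give an open set of solutions with $\limsup D>0$. The proof in \cite{DP} estimates a convolution with the sign-changing kernel $(1+\lambda t)e^{\lambda t}$, $\lambda<0$, without taking its absolute value.
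\end{remark}

\section{Conclusion}

For position gains that are strictly monotone outside the dead zone, and for the maneuvers covered by Theorem \ref{thm:no}, three or more separated agents can flock exactly only if they fit in the dead zone without repulsion. A large dead zone, as assumed in \cite{DP}, is therefore a real requirement. For bounded formations with positive shear, a linear velocity gain $K$ reduces the disagreement caused by a fixed periodic maneuver at best like $K^{-2}$, and this rate is attained near stable formations.

We have not tracked the dependence of the constants on $N$. It also remains open whether case (b) of Theorem \ref{thm:no} holds for nonlinear velocity feedback. By the proof of that theorem, any counterexample would have to come from a hyperbolic motion.

\appendix
\section{Proof of Lemma \ref{lem:iss}}\label{app}

We use the standard modified energy for second-order gradient systems \cite{HJ}, scaled with $K$. Put $\vG=\nabla V(\vZ)$. The Hessian of $V$ is positive definite in the directions normal to the compact manifold $\cM$. Hence there is $\varrho\in(0,1)$ such that $V(\vZ)-V(\vX^\star)$, $|\vG|^2$, and $\dist(\vZ,\cM)^2$ are comparable when $\dist(\vZ,\cM)\le\varrho$. In the region where also $|\vP|\le\varrho$, define
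\[
H=V(\vZ)-V(\vX^\star)+\frac M2|\vP|^2+\frac{\eta M}K\,\vG\cdot\vP .
\]
For small $\eta>0$, this is comparable to $|\vG|^2+|\vP|^2$, uniformly in $K\ge K_0$. Since $L$ is bounded and positive semi-definite and $\nabla^2V$ is bounded in the region, \eqref{eq:iss} gives
\[
\dot H\le-K|\vP|^2+\frac{C\eta}K|\vP|^2-\frac\eta K|\vG|^2+C\eta|\vG||\vP|
+C\delta\Big(|\vP|+\frac{|\vG|}K\Big),
\]
with $C$ independent of $\eta\le1$. We have $C\eta|\vG||\vP|\le\frac\eta{2K}|\vG|^2+\frac12C^2\eta K|\vP|^2$. Fixing a small $\eta$ and applying Young's inequality to the last term, we obtain
\[
\dot H\le-cK|\vP|^2-\frac cK|\vG|^2+\frac{C\delta^2}K\le\frac{-c'H+C\delta^2}K .
\]
If $H(0)$ and $\delta$ are small, the solution therefore never leaves the region, and $\limsup H\le C\delta^2$. In particular, $\limsup\dist(\vZ,\cM)$ and $\limsup|\vG|$ are at most $C\delta$. Finally, $M\frac d{dt}|\vP|\le-K|\vP|+|\vG|+\delta$ almost everywhere, which gives $\limsup K|\vP|\le C\delta$. \qed

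\end{document}
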